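# How Long Does a Shared Advisor Need to Win Users Who Are Free to Leave?

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared advisor, such as a large language model, can resolve a social dilemma once everyone follows it. We ask how much welfare is lost on the way there when adoption is itself learned. Each of $N$ players runs exponential weights over her own actions and the option of following the advisor, with expected full information feedback and a small constant step. The advisor knows the game, sees its current users, and may personalize and correlate its advice. It makes no payments.

For almost every symmetric matrix game and sufficiently high initial adoption, we prove that the least cumulative welfare gap is polylogarithmic, nearly linear, or exponential in $N$. It exceeds every polylogarithm exactly when some inefficient action always earns more than the population average. It is exponential exactly when, in addition, no departure from that action harms the players who keep it. Adding one dominated, harmful action can therefore reduce the gap from exponential to nearly linear, and this reduction requires personalized advice.

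The lower bounds hold from every fixed initial adoption level below one. The exponential barrier extends to realized feedback and to nonlinear public goods with bounded returns. The volunteer's dilemma escapes it: one stationary anonymous rule reaches the first best from any positive initial adoption.

## 1 Introduction

When many people consult the same large language model (LLM), its advice shapes the game they play with each other. Anonymous (2027) compares, in the volunteer's dilemma, advice optimized for the users with advice optimized for everyone. When users alone supply the public good, the welfare gap between the two eventually narrows as adoption grows. That analysis fixes the set of users. It leaves open what happens when players join and leave during learning, and whether early losses stop adoption before its benefits arrive.

Equilibrium theory suggests a favorable answer. In a symmetric game, a mediator can make universal delegation an efficient equilibrium by cooperating when everyone delegates and retaliating otherwise (Monderer & Tennenholtz, 2009). Learning players, however, keep trying other options. In a large population someone is almost always absent, and in simulations such mediators lose their users (McAleer et al., 2021).

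The failure of one mediator does not rule out a better one. An advisor could tolerate some absences, recruit players one at a time, or use loyal users to attract others. Each success would also remove some of the randomness that made recruiting difficult. We therefore ask:

> *In which games can some advisor lead freely adopting learners to the social optimum, and how much welfare must be lost first?*

We answer this for almost every symmetric matrix game, starting from high initial adoption. Two properties decide the answer. An action $d$ is *population dominant* if it earns more than the population average unless everyone plays it. A *sanction* is an action that harms a player of $d$. Table 1 gives the classification.

**Table 1: Least cumulative welfare gap under the assumptions of Theorem 4.1.**

| Game | Examples | Gap |
|---|---|---|
| No inefficient population dominant action | Stag hunt, hawk–dove | $O(\log^5N)$ |
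| Such an action, with a sanction | Prisoner's dilemma with a harmful third action | Between $\Omega(N/\log N)$ and $O(N\log^2N)$ |
| Such an action, without a sanction | Prisoner's dilemma, linear public goods | $e^{\Theta(N)}$ |

Our contributions are as follows.

(i) **A barrier for every advisor.** In free riding games with bounded returns and a small learning step, the expected number of contributions per player stays bounded for exponentially many periods (Theorem 3.1). This holds whatever the advisor's objective, and from any fixed initial adoption level.

(ii) **Three regimes.** We prove a second, nearly linear barrier and construct advisors attaining the upper bounds in Table 1 (Theorem 4.1).

(iii) **The role of personalization.** For anonymous advice, including a single shared policy, the middle row of Table 1 becomes exponential (Corollary 4.1).

(iv) **The volunteer's dilemma.** Under expected feedback, a stationary anonymous rule attains full adoption and the first best in the limit, with cumulative gap $O(N)$, from any full support start (Theorem 4.2).

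Appendix A discusses related work. Appendices B–D contain the proofs.

## 2 Game and Learning Model

### 2.1 Stage Game

There are $N\ge2$ players and a set $\mathcal A$ of $K\ge2$ actions. The game is symmetric, and player $i$ receives $r_i\in[0,1]$. We write $\bar r$ for the average payoff. In a *matrix game*, a matrix $A\in[0,1]^{K\times K}$ is fixed as $N$ grows, and
$$r_i=\frac1{N-1}\sum_{j\ne i}A_{a_ia_j}.$$
Let $\mathcal X$ be the simplex of mixed actions, with vertices $e_a$.

### 2.2 Voluntary Use of the Shared Advisor

In each period the advisor first chooses a *rule*, possibly using the whole history. A rule maps the set $S$ of current users and an independent random seed to an action for every user.

Each player $i$ then independently draws an *option* from a distribution $q_i^t$ on $\mathcal A\cup\{\star\}$. If she draws $\star$, she joins $S$ and plays her assigned action. Otherwise she plays the action she drew. Her *exit probability* is $\delta_i^t=1-q_{i\star}^t$.

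A rule is *anonymous* if relabeling the players relabels the distribution of its assignments in the same way. The advisor knows the game and the learning parameters.

### 2.3 No Regret Learners

Let $U_i^t(o)$ be player $i$'s expected payoff from option $o$, given the rule and the other players' distributions. It includes the rule's reaction to her presence or absence. Under *expected feedback*, she updates by
$$q_{io}^{t+1}\propto q_{io}^t\exp\big(\eta U_i^t(o)\big).\tag{1}$$
Under *realized feedback*, $U_i^t(o)$ is replaced by the payoff of $o$ against the others' realized options and the realized seed. We use expected feedback unless stated otherwise.

**Assumption 1.** *The step $\eta\in(0,1]$ and a common full support initial distribution $q^1$ do not depend on $N$.*

Initial adoption is $1-\delta$, where $\delta=1-q^1_\star$. Asymptotic notation refers to $N\to\infty$, and its constants may depend on the game, $\eta$ and $q^1$.

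### 2.4 Welfare Benchmark and the Cumulative Gap

Let $u_i^t=\sum_oq_{io}^tU_i^t(o)$, and let $w_t=\frac1N\sum_iu_i^t$ be welfare per player. In a matrix game, the best shared policy at full adoption earns
$$W^*=\max_{x\in\mathcal X}x\cdot Ax.$$
This benchmark is the same for selfish and selfless advisors, since everyone is then a user.

**Definition 1 (Cumulative welfare gap).** *The least cumulative welfare gap of a matrix game is*
$$\mathcal L_N=\inf_{\text{advisors}}\ \mathbb E\sum_{t=1}^\infty(W^*-w_t)_+.$$

## 3 Adoption Dynamics: Scores and Barriers

### 3.1 Scores

The *score* $\lambda_{ia}=-\log q_{ia}\ge0$ measures how far player $i$ has abandoned choosing action $a$ herself. Full adoption requires all scores to diverge. We write $\Delta$ for a change over one period. Expectations within a period are conditional on the history and the rule.

**Lemma 1 (Score increments).** *For every $a\in\mathcal A$ and $v\in[0,1]$,*
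$$\eta\big(u_i-U_i(a)\big)\le\Delta\lambda_{ia}\le\eta\big(u_i-U_i(a)\big)+\eta^2\,\mathbb E(r_i-v)^2.$$
*Under realized feedback, the upper bound holds for $\mathbb E\,\Delta\lambda_{ia}$.*

### 3.2 An Exponential Barrier

Fix an action $d$, and let $v$ be the payoff when everyone plays it. For an action profile, let $Y$ be the fraction of players who do not play $d$. By symmetry, all players of $d$ receive the same payoff, which we write as $v+g$.

**Definition 2 (Free riding game).** *Let $0<\kappa\le1\le M$. A symmetric game is a $(\kappa,M)$ free riding game if, at every profile where someone plays $d$,*
$$\bar r\le v+g-\kappa Y\qquad\text{and}\qquad0\le g\le MY.$$

Contributors thus earn less on average than free riders, and contributions help free riders with bounded returns. One example is a public good with contribution cost $\kappa$ and any benefit function $0\le\varphi(Y)\le MY$. The function need not be continuous or concave.

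**Theorem 3.1 (Exponential barrier).** *Consider a $(\kappa,M)$ free riding game with $\eta\le\kappa/(8M)$. Put $\lambda^1=-\log q_d^1$ and $C_0=2(\lambda^1+1)/(\kappa\eta)$.*

*(i) There is $c_0>0$, depending only on $\kappa,M,\lambda^1$, such that every advisor satisfies*
$$\sum_{t\le T}\mathbb EY_t\le C_0\qquad\text{for all }T\le e^{c_0N}.$$

*(ii) Under realized feedback, for every $\epsilon\in(0,1)$, the same holds with bound $C_0+\epsilon T$ and with $c_0$ depending also on $\epsilon$.*

*(iii) For anonymous rules and large $N$, part (i) remains true if $0\le g\le MY$ is weakened to $|g|\le MY$.*

Since $\bar r\le v+MY$, part (i) bounds the total welfare gain over universal free riding by a constant, over an exponentially long horizon.

The advisor can reward adoption only by making contributions depend on who is present. To cover their cost, it must reserve them for periods with unusually few absences. Such periods are exponentially rare until the average score has grown, and the average score cannot grow without them. Appendix B.2 gives the proof.

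## 4 Welfare Results

### 4.1 Three Regimes

**Definition 3 (Population dominance and sanctions).** *An action $d$ is population dominant if $(Ax)_d>x\cdot Ax$ for all $x\ne e_d$. It is inefficient if $A_{dd}<W^*$. A sanction is an action $b$ with $A_{db}<A_{dd}$.*

The first term comes from Sugaya & Wolitzky (2023). Every strictly dominant action is population dominant.

We exclude a null set of degenerate games. Call $z\in\mathcal X$ a *Minty point* if $(z-x)\cdot Ax\ge0$ for all $x\in\mathcal X$.

**Definition 4 (Regular matrix).** *A matrix is regular if it has no Minty point, or if some $z\in\mathcal X$ with support $I$ satisfies the following.*

- *(R1) $(z-x)\cdot Ax>0$ for all $x\ne z$.*
- *(R2) $(Az)_a=z\cdot Az$ for $a\in I$, and $(Az)_a<z\cdot Az$ for $a\notin I$.*
- *(R3) If $|I|\ge2$, the vector $z^\top A$ is not constant on $I$.*

**Lemma 2 (Genericity).** *Lebesgue almost every matrix is regular.*

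**Theorem 4.1 (Three regimes of voluntary adoption).** *For every regular $A$ there are $\eta_0,\delta_0>0$ such that the following hold under Assumption 1 and expected feedback, whenever $\eta\le\eta_0$ and $\delta\le\delta_0$.*

*(i) If there is no inefficient population dominant action, then $\mathcal L_N=O(\log^5N)$.*

*(ii) If there is such an action and it has a sanction, then $\mathcal L_N=\Omega(N/\log N)$ and $\mathcal L_N=O(N\log^2N)$.*

*(iii) If there is such an action and it has no sanction, then $\mathcal L_N=e^{\Theta(N)}$.*

*The lower bounds hold for every $\delta\in(0,1)$.*

Appendix B proves the lower bounds, and Appendix C proves the upper bounds. Two of the constructions explain the separation.

In case (ii), a threat against one player's absence raises her score. As she stops leaving, the threat is rarely carried out and becomes almost free. She can then bear the cost of recruiting a second player, and so on. With $k$ loyal users, the next recruit takes $O(N\log N/k)$ periods.

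The hardest part of case (i) is a mixed stable equilibrium. It may already hold players to their minmax payoff, so that no threat lowers the payoff of every action. The advisor therefore lends score to one small group at a time. While that group is loyal, an almost free threat changes the payoffs of its outside options. After every group has had a turn, a small shift toward higher welfare cancels those changes and leaves every player with a gain against every action.

**Example.** Let $A_{ab}=\frac12-\mathrm{cost}(a)+\mathrm{benefit}(b)$. Defection has cost and benefit zero. Cooperation has cost $\frac18$ and benefit $\frac12$. This prisoner's dilemma is in case (iii). Now add an action with cost $\frac18$ and benefit $-\frac14$. It is strictly dominated, harms everyone, and changes neither the Nash equilibrium nor $W^*$. Yet the game moves to case (ii).

### 4.2 Anonymous Advice

**Corollary 4.1 (Personalization is necessary).** *Let $A$ be regular with an inefficient population dominant action, and let $\eta\le\eta_0$. For every $\delta\in(0,1)$, every advisor using only anonymous rules has cumulative gap $e^{\Omega(N)}$, whether or not a sanction exists.*

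### 4.3 The Volunteer's Dilemma

In the volunteer's dilemma, a volunteer ($V$) receives $1-c$, where $0<c<1$. A defector ($D$) receives $1$ if someone volunteers and $0$ otherwise. First best welfare per player is $1-c/N$. One contributor produces the whole benefit, so returns are not bounded uniformly in $N$.

The *lottery rule* draws one of all $N$ players uniformly. It assigns her $V$ if she is a user, and assigns $D$ to every other user.

**Theorem 4.2 (Adoption in the volunteer's dilemma).** *Under Assumption 1 and expected feedback, for every $\delta\in(0,1)$ and all large $N$, the lottery rule gives $q^t_{i\star}\to1$ and*
$$\sum_{t=1}^\infty\big(1-c/N-w_t\big)=O(N).$$

The lottery includes absent players. A player who leaves therefore does not pass her turn to another user, and she risks losing the public good.

## 5 Discussion and Conclusion

Once adoption is learned, the game determines whether the benefits of wide adoption can be reached in a reasonable time. They can in the volunteer's dilemma. In free riding games with bounded returns, selfish and selfless advisors both fail for exponentially long. Sanctions remove this barrier, but only for an advisor that treats players differently. The same capability lets an advisor make itself hard to leave, which matters when its objective is not welfare.

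Several questions remain. The upper bounds of Theorem 4.1 use expected feedback and high initial adoption, and we do not determine the least initial adoption they need. The logarithmic factors are not optimized. The results concern exponential weights and a single advisor with no private information about payoffs.

## A Related Work

### A.1 Shared advisors and mediators

Anonymous (2027) and Shaki et al. (2026) study shared advisors with fixed client shares. Monderer & Tennenholtz (2009) and Kalai et al. (2010) show that voluntary delegation can support efficient equilibria. Our rules are mediators in their sense, and Lemma 3 uses the familiar punishing mediator. McAleer et al. (2021) and Ivanov et al. (2023) evaluate mediators with learning players experimentally. To our knowledge, earlier work neither bounds the cost of adoption over all mediators nor classifies games by this cost.

Zhang et al. (2023) steer no regret learners using payments. Balcan et al. (2013) let players choose between a fixed proposed action and a best response. Deng et al. (2019) exploit a learner's accumulated payoffs, as our constructions do.

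### A.2 Incentives in large populations

Independent noise makes most players nonpivotal (Fudenberg et al., 1998; Al-Najjar & Smorodinsky, 2000). The closest results are due to Sugaya & Wolitzky. Their 2023 paper proves an anti-folk theorem when some players may be committed to a population dominant action. Their 2026 paper proves severe limits on collective incentives under noise in each player's actions. Our use of likelihood ratios and concentration follows this literature.

In those models the noise is exogenous. Here it comes from learning, and the advisor can remove it player by player. Population dominance alone then gives only a nearly linear barrier.

The duality between Minty points and strict coarse correlated equilibria in Appendix C.2 is from Anagnostides et al. (2025). The logarithmic potential is standard in evolutionary dynamics (Hofbauer & Sigmund, 1998). Appendix C.4 draws on divide and conquer contracting (Segal, 2003) and on the observation that punishments are cheap when few defect (Oliver, 1980).

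## B Lower Bounds

We use Hoeffding's (1963) inequality in the following form. A sum of $n$ independent variables in $[0,R]$ exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/(nR^2))$. The same bound holds below the mean.

Under expected feedback, the learners' state is a function of the past rules. A bound proved for every fixed sequence of rules therefore covers adaptive advisors.

### B.1 Proof of Lemma 1

By (1),
$$\Delta\lambda_{ia}=\log\sum_oq_{io}e^{\eta(U_i(o)-v)}-\eta\big(U_i(a)-v\big).$$
Jensen's inequality gives the lower bound. For the upper bound, use $e^s\le1+s+s^2$ on $[-1,1]$, then $\log(1+s)\le s$, and finally $\sum_oq_{io}(U_i(o)-v)^2\le\mathbb E(r_i-v)^2$.

Under realized feedback, apply the first two inequalities to the realized payoff vector and take expectations. That vector has mean $U_i$ and is independent of player $i$'s own draw, and $r_i$ is its coordinate at her draw. ∎

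### B.2 Proof of Theorem 3.1

Let $\xi_i=\mathbf 1\{i\text{ draws option }d\}/q_{id}$, and let $\bar\xi$ be the average of the $\xi_i$. These variables are independent with mean one. Conditioning on player $i$'s draw gives
$$U_i(d)=v+\mathbb E[\xi_ig].\tag{2}$$
The value of $g$ is irrelevant when nobody plays $d$, since all $\xi_i$ then vanish.

If someone plays $d$, then $|g|\le1$ and $\frac1N\sum_i(r_i-v)^2\le Y+g^2$. If nobody does, then $Y=1$. In both cases,
$$\frac\eta N\sum_i(r_i-v)^2\le2\eta MY\le\frac{\kappa Y}4.\tag{3}$$
For $\Phi=\frac1N\sum_i\lambda_{id}\ge0$, Lemma 1 now gives
$$\mathbb E\,\Delta\Phi\le\eta\,\mathbb EZ,\qquad Z=\bar r-v-\bar\xi g+\kappa Y/4.$$

Put $\theta=\kappa/(4M)$. If $\bar\xi\ge1-\theta$, someone plays $d$, and
$$Z\le(1-\bar\xi)g-3\kappa Y/4\le\theta MY-3\kappa Y/4=-\kappa Y/2.$$
This step uses $g\ge0$. If $\bar\xi<1-\theta$, then $Z\le3-\kappa Y/2$.

Suppose $\Phi\le H$ for a constant $H$, and put $\Lambda=2H/\theta$. By Markov's inequality, at least $(1-\theta/2)N$ players have $\lambda_{id}\le\Lambda$, and hence $\xi_i\in[0,e^\Lambda]$. If $\bar\xi<1-\theta$, the sum over these players is at least $\theta N/2$ below its mean. This has probability at most $e^{-c_0N}$, where $c_0=\theta^2e^{-2\Lambda}/2$. Thus
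$$\Phi\le H\quad\Longrightarrow\quad\mathbb E\,\Delta\Phi\le-\frac{\eta\kappa}2\,\mathbb EY+3\eta e^{-c_0N}.\tag{4}$$

**Part (i).** Here $\Delta\Phi$ is determined by the state and the rule. Take $H=\lambda^1+1$. Since $3\eta\le1$, induction on (4) gives $\Phi_t\le H$ for all $t\le T\le e^{c_0N}$. Summing (4) and using $\Phi\ge0$ proves the claim.

**Part (ii).** Take $H=(\lambda^1+1)/\epsilon$. Let $\tau$ be the minimum of $T+1$ and the first period with $\Phi_t>H$. Summing (4) up to this bounded stopping time gives
$$\mathbb E\Phi_\tau+\frac{\eta\kappa}2\,\mathbb E\sum_{t<\tau}Y_t\le\lambda^1+1.$$
Hence $\mathbb P(\tau\le T)\le\epsilon$, and the periods from $\tau$ to $T$ contribute at most $\epsilon T$.

**Part (iii).** Anonymous rules keep all players' distributions equal. Take $H=\lambda^1+1$. While $\Phi\le H$, every $\xi_i$ lies in $[0,e^H]$. On the event $|\bar\xi-1|\le\theta$, the bound $Z\le-\kappa Y/2$ needs only $|g|\le MY$. The complement has probability at most $2\exp(-2\theta^2e^{-2H}N)$, and there $Z\le2+e^H-\kappa Y/2$. So (4) holds for large $N$ with a suitable $c_0$, and the proof of (i) applies. ∎

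### B.3 Proof of Lemma 2

Work in $\mathbb R^{K\times K}$. Regularity is expressed by quantified polynomial inequalities, so the nonregular matrices form a semialgebraic set. A semialgebraic set with empty interior has lower dimension and is null (Bochnak et al., 1998, Chapter 2). It therefore suffices to approximate each nonregular $A$ by regular matrices.

Such an $A$ has a Minty point $z$, with support $I$. Taking $x=z+s(e_a-z)$ and letting $s\downarrow0$ gives $(Az)_a\le z\cdot Az$ for all $a$. Equality must then hold on $I$. For $s>0$ and $f\in\mathbb R^K$, set
$$A'=A+s\big(z\mathbf 1^\top-\mathrm{Id}+\mathbf 1_I\mathbf 1^\top\big)+\mathbf 1f^\top.$$
For $x\in\mathcal X$ we have $A'x=Ax+s(z-x+\mathbf 1_I)+(f\cdot x)\mathbf 1$. This gives (R2). It also gives $(z-x)\cdot A'x\ge s\|z-x\|_2^2$, which is (R1). An arbitrarily small $f$ ensures (R3). ∎

### B.4 Exponential bounds for matrix games

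Let $A$ be regular with a population dominant action $d$, and put $v=A_{dd}$. Then $e_d$ is a Minty point, so Definition 4 supplies a point $z$. If $z\ne e_d$, population dominance would contradict (R2). Hence $z=e_d$, and
$$m:=v-\max_{a\ne d}A_{ad}>0.$$

Write $x=(1-Y)e_d+Yx'$ with $x'\in\mathcal X$ and $x'_d=0$. Then $(e_d-x)\cdot Ax=Y(e_d-x')\cdot Ax$. The last factor is positive for $Y>0$ by population dominance, and for $Y=0$ because $m>0$. By compactness it has a positive minimum $2\kappa\le m$.

For a profile with empirical distribution $x$, we can take $g=\frac N{N-1}\big((Ax)_d-v\big)$. Also $(N-1)\bar r=Nx\cdot Ax-\sum_ax_aA_{aa}$. Therefore
$$(N-1)(v+g-\bar r)=N(e_d-x)\cdot Ax+\sum_ax_aA_{aa}-v\ge(2\kappa N-1)Y.$$
For $N\ge1/\kappa$, every profile thus satisfies
$$|g|\le2Y,\qquad\bar r\le v+g-\kappa Y.\tag{5}$$

Set $\eta_0=\kappa/16$ for such matrices, and $\eta_0=1$ for all others. By (5), the cumulative gap of any advisor is at least
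$$T(W^*-v)-2\sum_{t\le T}\mathbb EY_t\qquad\text{for every }T.\tag{6}$$
Without a sanction, $g\ge0$. Theorem 3.1(i) with $M=2$ and (6) then give the lower bound in Theorem 4.1(iii). Theorem 3.1(iii) and (6) give Corollary 4.1. ∎

### B.5 The lower bound in Theorem 4.1(ii)

Keep the notation above and fix a sequence of rules. Write $y=\mathbb EY$. By Lemma 1 and (2),
$$\Delta\lambda_{id}\le\eta\big(\beta_i+\mathbb E[(1-\xi_i)g]\big),\qquad\beta_i=\mathbb E\big[r_i-v-g+\eta(r_i-v)^2\big].\tag{7}$$
These terms satisfy
$$\sum_i\beta_i\le-\kappa Ny/2,\qquad-3\le\beta_i\le3y.\tag{8}$$
The first bound follows from (3) and (5), and $\beta_i\ge-3$ follows from $|g|\le2$. For the last bound, consider the integrand in (7). If $i$ plays $d$, it equals $\eta g^2\le2Y$. Otherwise $r_i\le v-m+Y$, so it is at most $-m+3Y+\eta\le3Y$.

Define the constants
$$B^*=2(\lambda^1+1)/\kappa,\qquad\Lambda=\lambda^1+3(B^*+1)+2.$$
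Let $J$ be any set of players with $\lambda_{id}\le\Lambda$. The sum $\sum_{i\in J}(1-\xi_i)$ has absolute value at most $|J|e^\Lambda$. It exceeds $e^\Lambda\sqrt{|J|\log N}$ in absolute value with probability at most $2N^{-2}$. Since $|g|\le2Y$,
$$\sum_{i\in J}\mathbb E[(1-\xi_i)g]\le2e^\Lambda y\sqrt{|J|\log N}+4e^\Lambda|J|N^{-2}.\tag{9}$$

Let $B_t=\eta\sum_{s\le t}y_s$. Suppose $B_t$ first exceeds $B^*$ at a period $T\le N$, so that $B_T\le B^*+1$. Let $L$ be the set of players whose score $\lambda_{id}$ exceeds $\Lambda$ at some period up to $T+1$.

First sum (7) for each member of $L$ until her first crossing of $\Lambda$. In each period, (9) applies to the members who have not yet crossed. For large $N$,
$$|L|(\Lambda-\lambda^1)\le3B_T|L|+2e^\Lambda B_T\sqrt{|L|\log N}+|L|.$$
By the choice of $\Lambda$, this implies $|L|=O(\log N)$.

Next sum (7) over the players outside $L$ and over all $t\le T$. By (8) and (9),
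$$0\le N\lambda^1-\kappa NB_T/2+3\eta T|L|+O\big(\sqrt{N\log N}\big).$$
Since $\kappa B_T/2>\lambda^1+1$, we obtain $3\eta T|L|\ge N/2$ for large $N$. Hence $T=\Omega(N/\log N)$.

Thus $B_t\le B^*$ throughout an initial interval of length $\Omega(N/\log N)$, uniformly over sequences of rules. Inequality (6) completes the proof. ∎

## C Upper Bounds

Throughout, $N$ is large and $\delta$ is small in terms of $A$. Each period contributes at most one to the gap. We repeatedly use
$$\eta\sum_{t\ge0}e^{-\eta st}\le1+1/s\qquad(s>0).$$

### C.1 Completing adoption

Let $\underline v=\min_x\max_a(Ax)_a$, attained at $x^\circ$. Let $x^*$ attain $W^*$.

**Lemma 3 (Completion).** *Suppose $W^*>\underline v$ and, at some period, $\sum_i\delta_i\le(W^*-\underline v)/4$. Then the advisor can make the remaining cumulative gap $O(1)$.*

*Proof.* Assign independent draws from $x^*$ if everyone is a user, and from $x^\circ$ otherwise. With $X=\sum_i\delta_i$, we have $u_i\ge W^*-X$ and $U_i(a)\le\underline v+X$. By Lemma 1, every score rises by at least $\eta(W^*-\underline v)/2$. So $X$ decays geometrically, and each period's gap is at most $X$. ∎

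### C.2 Games without a Minty point

For every $z\in\mathcal X$ there is an $x$ with $(x-z)\cdot Ax>0$. By continuity, $x$ can be taken with full support. By compactness, finitely many such points serve all $z$. The finite minimax theorem then gives a distribution $\mu$ on these points and $\gamma>0$ with
$$\mathbb E_\mu\big[x\cdot Ax-(Ax)_a\big]\ge\gamma\qquad\text{for all }a.$$
In particular, $W^*\ge\underline v+\gamma$.

Let $\delta$ be below every coordinate of these points. In each period, draw $x\sim\mu$ and independently assign user $i$ action $a$ with probability $(x_a-q_{ia})/q_{i\star}$. Given $x$, all players' actions are then independent with law $x$.

By Lemma 1, every score rises by at least $\eta\gamma$, so the rule stays feasible. Lemma 3 applies after $O(\log N)$ periods, and $\mathcal L_N=O(\log N)$. ∎

### C.3 Games with a mixed stable point

Suppose (R1)–(R3) hold with $|I|\ge2$. Put $w=z\cdot Az$ and $z_{\min}=\min_{a\in I}z_a$. In this subsection let $m=\min_{a\notin I}(w-(Az)_a)$, with $m=1$ if $I=\mathcal A$.

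By (R3), there is a vector $h$ supported on $I$ with
$$\sum_ah_a=0,\qquad\alpha:=z\cdot Ah>0,\qquad\|h\|_1\le\min(m,z_{\min})/16.$$
Condition (R2) gives $h\cdot Az=0$. Condition (R1) at $x=z+h$ then gives $\zeta:=-h\cdot Ah>0$. Each of $\alpha$, $\zeta$ and $|(Ah)_a|$ is at most $1/16$. Welfare at $z+sh$ equals $w+s\alpha-s^2\zeta$, so $W^*>w\ge\underline v$.

For $|\theta|,|\theta'|\le2$, direct expansion gives
$$(z+\theta h-e_a)\cdot A(z+\theta'h)\ \begin{cases}=\theta'\big(\alpha-(Ah)_a\big)-\zeta\theta\theta',&a\in I,\\[2pt]\ge3m/4,&a\notin I.\end{cases}\tag{10}$$

**Aiming at a mixed action.** Suppose that
$$q_{ia}\le z_{\min}/(4K)\qquad\text{for all }i\text{ and all }a\in\mathcal A.\tag{11}$$
Let $\nu_i=\sum_{a\notin I}q_{ia}$. To *aim* player $i$ at $\theta\in[-2,2]$, assign her, if she is a user, action $a\in I$ with probability
$$\frac{(1-\nu_i)(z_a+\theta h_a)-q_{ia}}{q_{i\star}}.$$
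These numbers sum to one and are nonnegative by (11). Her overall action law is within total variation $\nu_i$ of $z+\theta h$. Assignments are independent across users given the aims.

**Three moves.** Put $\Lambda=\lceil3\log N\rceil$ and $\sigma=\alpha/(6\Lambda^2)$. To run a move for *duration* $D$, use $n=\lceil D/\eta\rceil$ periods. In each, apply the move with probability $D/(\eta n)$, and otherwise aim everyone at $0$.

1. *Transfer $\tau$*, where $\sum_i\tau_i=0$ and $|\tau_i|\le\Lambda$. Draw one fair sign $\omega$ and aim each player $i$ at $\omega(\sigma-\tau_i/\Lambda)$.
2. *Threat to a group $G$.* Aim everyone at $0$ if $G\subseteq S$, and at $-1$ otherwise.
3. *Shift.* Aim everyone at $\sigma$.

A threat will be used only when
$$\delta_i\le N^{-2}\qquad\text{for all }i\in G.\tag{12}$$

By Lemma 1, the score $\lambda_{ia}$ gains at least $\eta\sum_t(u_i-U_i(a))$. We first compute an *ideal* value of this sum. It sets all $\nu_j$ to zero, replaces the average aim of the other players by the average over all players, and ignores absences from $G$ except player $i$'s own absence in $U_i(a)$.

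In a transfer, the average aim is $\omega\sigma$. By (10), the ideal rate for $a\in I$ is $\zeta\sigma(\tau_i/\Lambda-\sigma)$. In a threat, $u_i=w$, while $U_i(a)=w-(Ah)_a$ for $i\in G$ and $U_i(a)=w$ otherwise. The shift is (10) with $\theta=\theta'=\sigma$. This gives the following totals.

| Move | Duration | Ideal gain in $\lambda_{ia}$ for $a\in I$ |
|---|---|---|
| Transfer $\tau$ | $\Lambda/(\zeta\sigma)$ | $\tau_i-\Lambda\sigma$ |
| Threat to $G$ | $1$ | $(Ah)_a\mathbf 1\{i\in G\}$ |
| Shift | $1/\sigma$ | $\alpha-(Ah)_a-\zeta\sigma$ |

Each ideal gain accrues linearly during its move. For $a\notin I$, the ideal value of $u_i-U_i(a)$ is at least $3m/4$ in every period. This follows from (10), and from $w-(A(z-h))_a\ge m-\|h\|_1$ for members of a threatened group.

Under (11) and (12), the true and ideal values of $u_i-U_i(a)$ differ by at most
$$C\big(\max_j\nu_j+1/N\big)\tag{13}$$
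for an absolute constant $C$. Indeed, expected payoffs are bilinear in the action laws, and omitting one player changes the average aim by $O(1/N)$. The ignored absences have total probability at most $1/N$.

**The cycle.** Split the players into $\Lambda$ groups whose sizes differ by at most one. For each group $G$, let $\tau_i=\Lambda$ on $G$ and $\tau_i=-\Lambda|G|/(N-|G|)\in[-2,0]$ elsewhere.

For each group in turn, run the transfer $\tau$, the threat to $G$, and the transfer $-\tau$. After all groups, run one shift. Over a cycle, every player's ideal gain for every $a\in I$ is
$$(Ah)_a+\big(\alpha-(Ah)_a-\zeta\sigma\big)-2\Lambda^2\sigma\ge\alpha/2.$$
Within a cycle, the ideal gain since its start is always at least $-3$. For members of $G$ during their threat, it is at least $\Lambda-3$.

A cycle lasts $O(\Lambda^4)$ periods. Run $\lceil2\Lambda/\alpha\rceil$ cycles, for $O(\log^5N)$ periods in total.

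**Feasibility.** We verify (11) and (12) by induction over periods. While they hold, (13) shows that each score with $a\notin I$ rises by at least $\eta m/2$ per period. Hence $\nu_i^t\le\delta e^{-\eta m(t-1)/2}$. The accumulated error in any score is then at most
$$C\delta(1+2/m)+O(\log^5N/N)\le1.$$
It follows that $q_{ia}\le e^4\delta$ for all $a$, which gives (11).

During a threat, members of $G$ have $q_{ia}\le e^4\delta N^{-3}$ for $a\in I$. The first threat begins after duration at least $\Lambda^3$, so also $\nu_i\le N^{-3}$. This gives (12).

At the end, every score has gained at least $\Lambda-1$. So $\sum_i\delta_i=O(N^{-2})$, Lemma 3 applies, and $\mathcal L_N=O(\log^5N)$. ∎

### C.4 A population dominant action with a sanction

Let $d$, $v$ and $m$ be as in Appendix B.4. Let $b$ be a sanction, and put
$$\gamma=v-A_{db}>0,\qquad\varepsilon=m/8,\qquad\varepsilon'=\gamma\varepsilon/8.$$
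Against $(1-s)e_d+se_b$ with small $s>0$, the best response is $d$ and earns $v-s\gamma$. Hence $\underline v<v\le W^*$.

Here we use the log odds $s_{ia}=\log(q_{i\star}/q_{ia})$. They satisfy
$$\Delta s_{ia}=\eta\big(U_i(\star)-U_i(a)\big),\qquad\delta_i\le\sum_ae^{-s_{ia}}.$$
The last sum is initially at most $2\delta$.

**The rule.** In phase $k=1,\dots,N-1$, let $L=\{1,\dots,k\}$. Each user $j$ is independently assigned $b$ with probability $p_j(S)$ and $d$ otherwise, where
$$p_j(S)=\begin{cases}\varepsilon,&L\not\subseteq S,\\ \varepsilon',&L\subseteq S,\ k+1\notin S,\ j\in L,\\0,&\text{otherwise.}\end{cases}$$
The phase lasts $T_k=\lceil8N\log N/(\eta\gamma\varepsilon'k)\rceil$ periods.

Write $X=\sum_{j\in L}\delta_j$. We show by induction over periods that
$$\delta_i\le6\delta\ \text{ for all }i,\qquad X\le3\delta\le\gamma/16.\tag{14}$$

**Gains under (14).** Whatever option $i$ chooses, each other player departs from $d$ with probability at most $\varepsilon+6\delta$. Hence, for $a\ne d$,
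$$U_i(\star)-U_i(a)\ge m-3\varepsilon-12\delta\ge m/2.$$
For $d$, an assignment of $b$ costs player $i$ at most one, so
$$U_i(\star)-U_i(d)\ge-\mathbb E\,p_i(S\cup\{i\})+\frac\gamma{N-1}\sum_{j\ne i}\mathbb E\Big[\mathbf 1\{j\in S\}\big(p_j(S\setminus\{i\})-p_j(S\cup\{i\})\big)\Big].$$
We bound the right side in three cases.

- If $i\in L$, then $p_j(S\setminus\{i\})=\varepsilon$ and $\mathbb E\,p_j(S\cup\{i\})\le\varepsilon'+\varepsilon X$. Since $\mathbb P(j\in S)\ge1/2$, the right side is at least $\gamma\varepsilon/2-2\varepsilon'-2\varepsilon X\ge\varepsilon'$.
- If $i=k+1$, her absence changes the assignments of the $k$ members of $L$ whenever all of them are present. The right side is at least $\gamma\varepsilon'k/(2N)-\varepsilon X$.
- If $i>k+1$, the sum vanishes, and the right side is at least $-\varepsilon X$.

**Closing the induction.** Add to the induction hypothesis that $\eta\sum_tX_t\le1$ so far. Then no log odds has fallen by more than one, so $\delta_i\le2e\delta\le6\delta$.

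When a player other than player 1 enters $L$, her log odds against $d$ have gained at least $4\log N-1$. Her other log odds have gained at least $\eta T_1m/2\ge4\log N$. She therefore enters with $\sum_ae^{-s_{ia}}\le6\delta N^{-4}$. Player 1 enters with this sum at most $2\delta$.

After entry, the sum shrinks by a factor of at most $e^{-\eta\varepsilon'}$ in each period. Hence $X\le3\delta$ and $\eta\sum_tX_t\le3\delta(1+1/\varepsilon')\le1$. This closes the induction.

The phases last $\sum_kT_k=O(N\log^2N)$ periods, after which every exit probability is $O(N^{-4})$. Lemma 3 gives the upper bound in Theorem 4.1(ii). ∎

### C.5 The remaining cases

Let $d$ be population dominant, and use the log odds of Appendix C.4.

If $v=W^*$, always assign $d$. Then $U_i(\star)=U_i(d)$, and by induction $U_i(\star)-U_i(a)\ge m-4\delta>0$ for $a\ne d$. The probability of any action other than $d$ decays geometrically, so $\mathcal L_N=O(1)$.

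If $v<W^*$, assign independent draws from $x^*$ when everyone is a user, and assign $d$ otherwise. By induction, all log odds are nondecreasing, because
$$U_i(\star)-U_i(d)=(W^*-v)\prod_{j\ne i}q_{j\star},\qquad U_i(d)-U_i(a)\ge m-4\delta\quad(a\ne d).$$
So $q_{j\star}\ge1-\delta$ throughout, and every log odds rises by at least $\eta(W^*-v)(1-\delta)^N$ per period. Since $\underline v\le v<W^*$, Lemma 3 applies after $e^{O(N)}$ periods. This is the upper bound in Theorem 4.1(iii).

Finally, a regular matrix without a population dominant action either has no Minty point or satisfies (R1)–(R3) with $|I|\ge2$. Appendices C.2 and C.3 and the case $v=W^*$ therefore cover part (i). This completes the proof of Theorem 4.1. ∎

## D Proof of Theorem 4.2

The lottery rule is anonymous, so all players share one distribution $(q_V,q_D,q_\star)$. Put
$$\pi=(1-q_V)^{N-1},\qquad\rho=\frac{N-1}N\cdot\frac{q_\star}{q_\star+q_D}.$$
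Conditioning on the lottery gives
$$U(V)=1-c,\qquad U(D)=1-\pi(1-\rho),\qquad U(\star)=U(D)+(\pi-c)/N.$$
For $s=\log(q_\star/q_D)$ and $\ell=\log(q_D/q_V)$, it follows that
$$N\Delta s=\eta(\pi-c),\qquad\Delta\ell=\eta(c-\pi+\pi\rho),\qquad N\Delta s+\Delta\ell=\eta\pi\rho.\tag{15}$$
In particular, $|\Delta\ell|\le\eta$ and $|\Delta s|\le\eta/N$.

**Step 1: $\pi$ becomes bounded below.** Let $f=\log\frac{1-q_V}{q_V}=\ell+\log(1+e^s)$, so that $\pi=(1+e^{-f})^{-(N-1)}$. We have $\pi\le c/2$ exactly when $f\le f^*$, for a threshold $f^*=\log N+O(1)$.

In that region, $\Delta f\ge\eta c/2-\eta/N\ge\eta c/4$. Everywhere, $\Delta f\ge-2$. Hence after $O(\log N)$ periods, $f\ge f^*-2$ holds permanently. Bernoulli's inequality then gives $\pi\ge(c/2)^{e^2}$.

**Step 2: $s$ grows linearly.** Put
$$\ell^*=1+\log\frac{2N}{1-c},\qquad\Psi=Ns+\min(\ell,\ell^*).$$
If $\ell<\ell^*-1$, then $\Delta\Psi=\eta\pi\rho$ by (15). Otherwise $q_V\le e^{-\ell}\le(1-c)/(2N)$, so $\pi-c\ge(1-c)/2$, and $\Delta\Psi\ge N\Delta s+\min(\Delta\ell,0)$. In both cases,
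$$\Delta\Psi\ge\eta\min\big\{\pi\rho,\ (1-c)/2\big\}\ge0.$$
Therefore $s_t\ge(\Psi_1-\ell^*)/N\ge s_1-O(\log N/N)$, and $\rho$ is bounded below by a positive constant. By Step 1, $\Psi$ grows at a constant rate after $O(\log N)$ periods. Thus
$$s_t\ge c_1t/N-C_1$$
for constants $c_1,C_1>0$.

**Step 3: summing the gap.** Since $q_D\le e^{-s}$, we have $\sum_tq_D^t=O(N)$.

After $O(N)$ periods, $1-\rho\le e^{-s}+1/N\le c/2$ holds permanently, and so $\Delta\ell\ge\eta c/2$. At that time $\ell\ge-O(N)$. Since $q_V\le\min(1,e^{-\ell})$, we obtain $\sum_tq_V^t=O(N)$. In particular, $q_\star^t\to1$.

The good is provided whenever the drawn player is a user, so it fails with probability at most $q_D+q_V$. The expected cost per player is at most $c/N+cq_V$. Hence
$$1-c/N-w_t\le q_D^t+2q_V^t,$$
and summing over $t$ proves the theorem. ∎
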